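\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eos}{\mathtt{eos}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Error}{\mathrm{Error}}
\newcommand{\hold}{\mathrm{hold}}

\title{The Exact Hardness of Screening Language Models\\ by Cross-Entropy Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
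Lin (2026) proved that the per-token cross-entropy risk of language models has no pointwise consistent estimator, and that consistency returns for Transformers and for a capped risk. That work left open what happens when candidate models are screened, that is, vetoed above a threshold and ranked below it. We determine the best possible asymptotic guarantee, for estimation and for every screening task, for every finite family of full-support models. {\em Negative results}: the risks of $k$ models cannot be estimated with guaranteed probability above $1/h$, where $h\le k+1$ is the length of a chain determined by the growth of their losses. For screening, even Transformers give no protection. There are $k$ unigram models for which no rule settles on a best option with guaranteed probability above $1/(k+1)$, the probability of a blind guess, however it breaks ties. {\em Positive results}: these bounds are attained. The probability $1/(k+1)$ can always be guaranteed for the entire ranking, and the optimum for any screening task is the least value of finitely many explicit matrix games. If an arbitrarily small excess risk is tolerated, a rule exists that settles at every data distribution. {\em Lesson}: estimating a risk needs a bound on one model's loss, but ranking Transformers consistently needs their per-token losses to agree on long texts.
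\end{abstract}

% =====================================================================
\section{Introduction}\label{sec-intro}

Held-out loss is seldom computed for one model alone. Several candidates are scored on the same texts, those above a threshold are vetoed, and the rest are ranked. Lin (2026) recently showed that even a single score is hard to justify. The risk it estimates can be infinite, and no procedure can learn in the limit whether it is. Lin also gave two ways out. One restricts attention to models whose next-token probabilities have a positive lower bound, or \emph{floor}, as Transformers and softmax models with a finite window do. The other caps the risk at the veto threshold. Whether either of them yields a good veto-and-rank rule was left open (Lin, 2026, Section~7).

We ask how far these results can be pushed in each direction. Pointwise consistency requires the probability of success to tend to $1$ at every data distribution. When that is impossible, some smaller probability can still be guaranteed in the limit, and we compute the largest one.

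For estimation, the answer is always the reciprocal of an integer. For a single model it is $1$ if the log loss grows at most linearly in text length, and $1/2$ otherwise. With $k$ models there can be $2^k$ patterns of finite and infinite risks, so one might expect the guarantee to fall to $2^{-k}$. In fact the worst case is exactly $1/(k+1)$. The held-out losses eventually put every model of finite risk ahead of every model of infinite risk. What cannot be learned is where the first group ends.

For screening, the same constant appears even when all risks are bounded. The reason is that a finite expected length puts no rate on the contribution of the texts not yet seen. Those texts may be about to erase any small gap between two observed losses. We show that this can happen at $k$ scales at once, for models as simple as unigram models. In that case no way of choosing among the $k$ models and the option of vetoing them all has a better guarantee than drawing lots. Yet the whole veto-and-rank verdict, which has more than $k!$ possible values, can be named with that same probability.

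Our main theorem explains both facts and covers every family of models. We define certain chains of rankings, called \emph{ladders}, from the behavior of the losses on long texts. The data can always locate a ladder that contains the truth, and no rule can reliably tell its rungs apart. Every screening task therefore reduces to a finite game on its worst ladder.

The contributions are these, in order of appearance:
\begin{itemize}\setlength{\itemsep}{0pt}
\item the optimal guarantee for estimating any finite family of risks, with a necessary and sufficient condition for pointwise consistency (Section~\ref{sec-est});
\item an impossibility theorem for model selection that survives both of Lin's ways out and allows any way of breaking ties (Section~\ref{sec-sel});
\item the optimal guarantee for every screening task and every finite family of models (Section~\ref{sec-ladder});
\item a way out, by which a rule settles on a nearly best option at every data distribution (Section~\ref{sec-out}).
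\end{itemize}
The main text gives the ideas, and the appendices give complete proofs.

% =====================================================================
\section{Related Work}\label{sec-related}

\paragraph{Evaluating language models.}
The setting, the veto-and-rank problem, and the device of hiding probability on long texts come from Lin (2026). The negative result there uses models with at least quadratic loss, and the positive result uses models with a floor, building on Du et al.\ (2023). Theorem~\ref{thm-est} closes the gap between the two. Aiyer et al.\ (2026) show that two arbitrary models cannot be compared in Kullback--Leibler divergence at a sample size that is uniform over data distributions. Our lower bounds hold at one fixed distribution, for fixed models, however long one waits.

\paragraph{Ties and testability.}
Testing exact hypotheses about a mean with finitely many errors goes back to Cover (1973). The closest precedent for our screening results is due to Dembo and Peres (1994). Among all laws on $\RR^d$ with a finite moment of a given order above $1$, two sets of means can be told apart in the limit iff they lie in disjoint $F_\sigma$ sets. With only a first moment, they must lie in disjoint open sets. Thus it is already known that a tie cannot be recognized over \emph{all} integrable laws. Genin and Kelly (2017) and Boeken et al.\ (2026) give general topological criteria for the existence of consistent tests. These results say whether probability $1$ is attainable. We find the optimum when it is not, and we do so for any prescribed loss functions, whose tails may be able to move the means in some directions and not in others.

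\paragraph{Probabilistic inference in the limit.}
Reciprocals of integers are familiar in inductive inference. Smith (1982) showed that larger teams of learners identify more classes of computable functions, and Pitt (1989) matched teams of size $m$ with success probability $1/m$. The reduction of $2^k$ possible answers to $k+1$ is also familiar from the study of $k$ instances of the halting problem (Beigel et al., 1993). Our Lemma~\ref{lem-vac} is a Baire-category version of the nested diagonalization used in that literature. The work specific to our problem is to identify the chains of answers that log losses allow, to realize them by data distributions, and to recover them from samples.

% =====================================================================
\section{Setting}\label{sec-setting}

Fix a finite vocabulary $\Vcal$ that consists of $\eos$ and at least one ordinary token. The set $\X$ of \emph{texts} consists of the finite strings of ordinary tokens terminated by $\eos$. The length $|x|\ge1$ counts $\eos$. For a signed measure $\nu$ on $\X$ we write $\nu(g):=\sum_x\nu(x)g(x)$, and $|\nu|$ denotes its variation measure. Vectors carry the maximum norm.

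Let $\bar\ell(p):=\E_p|X|$. Fix $L\in(1,\infty]$, and let $\Pcal_L$ be the set of distributions $p$ on $\X$ with $\bar\ell(p)<L$, under the total variation distance $\dTV$. The sample $X_1,X_2,\ldots$ is i.i.d.\ from an unknown $p\in\Pcal_L$.

\paragraph{Models and risks.}
We are given $k\ge1$ models $q_1,\ldots,q_k$, each a distribution on $\X$ with full support. Their losses, per-token risks, and holdout estimates are
\[
f_i(x):=-\log q_i(x),\qquad R_i(p):=\frac{p(f_i)}{\bar\ell(p)}\in[0,\infty],\qquad
\hat R^{\hold}_{n,i}:=\frac{\sum_{t\le n}f_i(X_t)}{\sum_{t\le n}|X_t|}.
\]
Model $i$ has \emph{linear loss} if $\sup_x f_i(x)/|x|<\infty$. A floor $\beta$ gives $f_i(x)\le|x|\log(1/\beta)$, so Transformers and finite-window models have linear loss (Lin, 2026, Theorems~2 and~3).

Every procedure below may be randomized and may use complete knowledge of the models.

\paragraph{Estimators.}
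Following Lin, let $\Error(u,v):=|u-v|$ on $[0,\infty]$, with $\Error(\infty,\infty):=0$. An estimator maps $X_1,\ldots,X_n$ to a vector $\hat R_n\in[0,\infty]^k$. Its \textbf{reliability} at $p$ is
\[
\inf_{\epsilon>0}\ \liminf_{n\to\infty}\ \PP_p\Big(\max_i\Error\big(\hat R_{n,i},R_i(p)\big)<\epsilon\Big).
\]
It is pointwise consistent iff its reliability is $1$ at every $p$.

\paragraph{Screening.}
Fix a threshold $r\in(0,\infty)$. We treat it as an extra option, numbered $0$, with loss $f_0(x):=r|x|$ and risk $R_0=r$. Choosing option $0$ means vetoing every model. Let $I:=\{0,\ldots,k\}$. An option is \emph{best} at $p$ if it minimizes $R_i(p)$ over $I$. The threshold is \emph{idle} if $r>\sup_x f_i(x)/|x|$ for all $i\ge1$. Screening with an idle threshold is just ranking.

A \emph{ranking} of a set is an ordered partition of it into blocks of tied elements. A vector induces a ranking of its coordinates, with smaller values first.

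\begin{definition}
The \textbf{verdict} $v(p)$ is the set $\{i\in I:R_i(p)\le r\}$, ranked by risk. A \textbf{screening task} is a finite set of actions together with a real payoff $U(a,v)$ for each action $a$ and verdict $v$. A \textbf{rule} maps $X_1,\ldots,X_n$ to an action $\hat a_n$. Its \textbf{guarantee} is
\[
\inf_{p\in\Pcal_L}\ \liminf_{n\to\infty}\ \E_p\,U\big(\hat a_n,v(p)\big).
\]
A \textbf{selection rule} is a rule whose actions are the options in $I$.
\end{definition}

Typical tasks are to name the verdict, to name the vetoed models, or to name the cheapest of the best options. Each pays $1$ for a correct answer and $0$ otherwise. Payoffs that give partial credit are allowed too.

% =====================================================================
\section{Hardness of Estimation}\label{sec-est}

The finiteness of some risks can force the finiteness of others. Call $J\subseteq\{1,\ldots,k\}$ \emph{saturated} if it contains every model $i$ for which
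\[
\sup_{x\in\X}\ \frac{f_i(x)}{|x|+\sum_{j\in J}f_j(x)}<\infty .
\]
The \emph{height} of the family is the largest number of sets in a strictly nested chain of saturated sets. It lies between $1$ and $k+1$.

\begin{theorem}[One in $h$]\label{thm-est}
Let the family have height $h$.\\
$(a)$ Every estimator has reliability at most $1/h$ on a dense subset of $\Pcal_L$.\\
$(b)$ Some estimator has reliability at least $1/h$ throughout $\Pcal_L$.
\end{theorem}

The models with linear loss form the smallest saturated set, and $\{1,\ldots,k\}$ is the largest. Hence \emph{a pointwise consistent estimator exists iff every model has linear loss}. Lin's floor can be weakened to linear loss and no further.

Large heights arise from a common modification of a model. Take a model $q$ with floor $\beta$ and distinct ordinary tokens $a_1,\ldots,a_k$, and let $n_i$ count the occurrences of $a_i$. Obtain $q_i$ by a \emph{frequency penalty}: in context $s$, multiply $q(a_i\mid s)$ by $e^{-n_i(s)}$ and renormalize. The normalizer lies in $[\beta,1]$ and $\eos$ keeps probability at least $\beta$. So $q_i$ is a full-support model with
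\[
f_i(x)=\tbinom{n_i(x)}{2}+O(|x|).
\]
On long runs of $a_i$, the loss $f_i$ is quadratic and the others are linear. Every set is therefore saturated, and $h=k+1$.

All our lower bounds use the following extension of Lin's vacillation lemma to many answers. For a finite nonempty alphabet $\Sigma$, give $\Sigma^\NN$ the product topology. A letter \emph{recurs} in $\omega\in\Sigma^\NN$ if it occurs infinitely often.

\begin{lemma}[Vacillation among Many Answers]\label{lem-vac}
Let $g_{a,n}:\Sigma^\NN\to\RR$ be continuous for $a\in\Sigma$ and $n\ge1$. Suppose that $\min_a g_{a,n}(\omega)\le c$ for all $n$ and $\omega$. Then there is an $\omega$ such that $\liminf_n g_{a,n}(\omega)\le c$ for every letter $a$ that recurs in $\omega$.
\end{lemma}

\paragraph{Proof sketch of Theorem~\ref{thm-est}.}
Take saturated sets $J_1\supsetneq\cdots\supsetneq J_h$. We build a distribution from a sequence $\omega$ of letters in $\{1,\ldots,h\}$. Each occurrence of $a$ adds a very light collection of texts that is costly to the models outside $J_a$ and cheap to those inside. The set of models with finite risk is then $J_a$, for the largest recurring $a$. At any sample size, one of the $h$ answers has probability at most $1/h$, so Lemma~\ref{lem-vac} gives $(a)$. For $(b)$, sort the models by holdout loss, cut the list at a random saturated initial segment, and report $\infty$ beyond the cut (Appendix~\ref{app-est}).

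% =====================================================================
\section{Hardness of Selection}\label{sec-sel}

The option with the least holdout loss is eventually a best one, by the strong law of large numbers. When several options are best, however, that choice may change forever. One would like a rule that \emph{settles}: at each $p$, it should select one particular best option with probability tending to $1$. Two evaluators with independent samples would then come to agree. We place no restriction on which best option it is.

\begin{definition}
Suppose that all the models have linear loss. The options in a set $T\subseteq I$, with $|T|\ge2$, are \textbf{rivals} if, for every nonzero $c\in\RR^T$ whose coordinates sum to zero,
\[
\limsup_{|x|\to\infty}\ \frac{1}{|x|}\sum_{i\in T}c_if_i(x)>0 .
\]
\end{definition}

Two options are rivals iff each beats the other, by a fixed margin per token, on some arbitrarily long texts.

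\begin{theorem}[No Better than Drawing Lots]\label{thm-lots}
Let all the models have linear loss, and let $T$ be a set of rivals. Let $p^*\in\Pcal_L$ have full support and have $T$ as its set of best options. For every selection rule there are $p\in\Pcal_L$, arbitrarily close to $p^*$, such that
\[
\liminf_{n\to\infty}\PP_p(\hat a_n=i)\le\frac1{|T|}\qquad\text{for every option $i$ that is best at $p$.}
\]
\end{theorem}

The hypotheses are met by very simple models.

\begin{proposition}\label{prop-rivals}
$(a)$ Let $T$ be a set of rivals, where either $T=I$, or $T=\{1,\ldots,k\}$ and the threshold is idle. Then a distribution $p^*$ as in Theorem~\ref{thm-lots} exists for $L=\infty$ and for all sufficiently large finite $L$.\\
$(b)$ Let $|\Vcal|\ge2k+1$ and $r=\log|\Vcal|$, and let $a_1,\ldots,a_k$ be distinct ordinary tokens. Let $q_i$ be the unigram model that makes $a_i$ twice as likely as each other token. Then all $k+1$ options are rivals.
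\end{proposition}

The models in $(b)$ have a finite window, and they are Transformers with constant logits. The threshold is the one Lin recommends. Every risk, capped or not, is consistently estimated by the holdout method. Still, no rule settles with a better guarantee than a uniform draw from $I$ that ignores the data.

The proof steers the expected losses by means of long texts. We state the tool for arbitrary models, since the next section needs that generality. A \emph{shortlist} is a set $S\subseteq I$ that contains $0$. Put
\begin{gather*}
\Pcal(S):=\{p\in\Pcal_L: R_i(p)<\infty\text{ for }i\in S,\ \ R_i(p)>r\text{ for }i\notin S\},\\
F_S(x):=(f_i(x))_{i\in S},\qquad W_S(x):=\sum_{i\in S}f_i(x)\ \ge\ r|x| .
\end{gather*}
Every $p\in\Pcal_L$ lies in some $\Pcal(S)$. When all losses are linear, $\Pcal(I)=\Pcal_L$. For $Y\subseteq\X$, the set of \emph{tail directions} $D_S(Y)\subseteq\RR^S$ is the convex hull of the origin and all limits
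\[
\lim_{t\to\infty}\frac{F_S(x_t)}{W_S(x_t)}\qquad\text{with }x_t\in Y\text{ and }|x_t|\to\infty .
\]
It is compact. It records how long texts from $Y$ can divide their loss among the options in $S$.

\begin{lemma}[Steering]\label{lem-steer}
Let $p^*\in\Pcal(S)$ have support $Y$, and let $u_1,\ldots,u_d\in D_S(Y)$. For a sequence $\xi=(\xi_1,\xi_2,\ldots)$ of subsets of $\{1,\ldots,d\}$, let $N_j(\xi)$ be the number of $t$ with $j\in\xi_t$. For every sufficiently small $\delta>0$ there is a continuous map $\xi\mapsto p_\xi\in\Pcal(S)$ such that
\[
p_\xi(F_S)=p^*(F_S)-\delta\sum_{j=1}^d2^{-N_j(\xi)}u_j\qquad(2^{-\infty}:=0).
\]
Moreover, $\sup_\xi\dTV(p_\xi,p^*)=O(\delta)$.
\end{lemma}

Each occurrence of $j$ halves a gap in the direction $u_j$. Continuity means that a late halving is almost invisible in total variation, however large the gap is.

\paragraph{Proof sketch of Theorem~\ref{thm-lots}.}
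Rivalry provides, for each $a\in T$, a tail direction that helps $a$ relative to the other rivals. Give every rival a handicap, and halve the handicap of $a$ whenever $a$ occurs in $\omega\in T^\NN$. The best options are then exactly the recurring letters, and Lemma~\ref{lem-vac} applies (Appendix~\ref{app-rivals}).

% =====================================================================
\section{The Value of a Screening Task}\label{sec-ladder}

We now drop linear loss and rivalry. A ranking $\tau$ \emph{coarsens} $\sigma$ if it arises from $\sigma$ by merging adjacent blocks. A ranking $\sigma$ of a shortlist $S$ determines a verdict $v(\sigma)$, obtained by deleting the options ranked strictly after $0$. If $p\in\Pcal(S)$ and $p(F_S)$ induces $\sigma$, we say that $p$ \emph{has ranking} $\sigma$. In that case $v(p)=v(\sigma)$.

\begin{definition}
Fix a shortlist $S$ and a set $Y\subseteq\X$. For distinct rankings $\sigma,\tau$ of $S$, write $\sigma\prec_Y\tau$ if $\tau$ coarsens $\sigma$ and there is $u\in D_S(Y)$ such that, within every block of $\tau$, the vector $-u$ induces the same ranking as $\sigma$.

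A \textbf{ladder} is a sequence of $m\ge1$ rankings of one shortlist $S$, its \emph{rungs}, such that
\[
\sigma_1\prec_Y\sigma_2\prec_Y\cdots\prec_Y\sigma_m,
\]
where $Y$ is the support of some $p^*\in\Pcal(S)$ that has ranking $\sigma_m$.
\end{definition}

In words, $\sigma\prec_Y\tau$ says that long texts can cancel the differences that $\sigma$ records and $\tau$ does not, while preserving the ties of $\sigma$. There are finitely many ladders, and each has at most $k+1$ rungs.

\begin{theorem}[The Worst Ladder Decides]\label{thm-ladder}
For any full-support models and any screening task, let
\[
V:=\min_{\text{ladders }(\sigma_1,\ldots,\sigma_m)}\ \ \max_{\mu}\ \ \min_{1\le j\le m}\ \sum_a\mu(a)\,U\big(a,v(\sigma_j)\big),
\]
where $\mu$ ranges over probability distributions on actions.\\
$(a)$ For every rule there is $p\in\Pcal_L$ with $\liminf_n\E_pU(\hat a_n,v(p))\le V$.\\
$(b)$ Some rule has guarantee $V$.
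\end{theorem}

Part $(a)$ combines steering with vacillation. Part $(b)$ rests on the following lemma, whose procedure does not depend on the task.

\begin{lemma}[Locating a Ladder]\label{lem-locate}
There is a map from samples to ladders such that, at every $p\in\Pcal_L$, almost surely for all large $n$, the ladder assigned to $X_1,\ldots,X_n$ has a rung $\sigma$ with $v(\sigma)=v(p)$.
\end{lemma}

\paragraph{Proof sketch of Lemma~\ref{lem-locate}.}
Truncated means can be estimated with a known error. The part removed by truncation has unknown size, but it lies, up to a known error, in the set of tail directions. Closing the gaps between the estimates, smallest first, gives a chain of rankings that eventually contains the truth. We discard those that no tail direction can produce. Every surviving ranking that is coarser than the truth eventually lies above it in the order $\prec_Y$. So a greedy pass from coarse to fine builds a ladder and never discards the truth. The unknown support $Y$ needs additional care (Appendix~\ref{app-locate}).

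\begin{corollary}\label{cor-value}
$(a)$ If a task pays $1$ for a unique correct answer and $0$ otherwise, its optimal guarantee is the reciprocal of the largest number of distinct correct answers on one ladder.\\
$(b)$ A rule that sees only the holdout estimates can name the whole verdict with guarantee $1/(k+1)$, whatever the models. For the models of Proposition~\ref{prop-rivals}$(b)$ and large $L$, no rule does better.\\
$(c)$ Let $L=\infty$ and let the threshold be idle. The ranking of the models can be identified with guarantee $1$ iff
\[
\log\frac{q_i(x)}{q_j(x)}=o(|x|)\quad\text{as }|x|\to\infty,\qquad\text{for all }i,j\ge1 .
\]
\end{corollary}

Part $(c)$ identifies what a design must achieve to make exact ranking consistent. Any two of its models must have asymptotically equal per-token losses on all long texts. Two distinct unigram models already fail this condition.

Ladders also detect asymmetries. Keep $L=\infty$ and an idle threshold, and take two unigram models that are uniform on ordinary tokens, with $q_1$ less likely to stop than $q_2$. All long texts favor $q_1$, so the only ladder with two rungs is
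\[
\text{``$q_2$ beats $q_1$''}\ \prec\ \text{``$q_1$ and $q_2$ tie.''}
\]
Selecting the better model has optimal guarantee $1$ if ties must go to $q_2$, and $1/2$ if they must go to $q_1$.

% =====================================================================
\section{Modifying the Goal}\label{sec-out}

Theorem~\ref{thm-lots} says that a rule cannot always settle on an exactly best option. The least holdout loss keeps exactness and gives up settling. One can instead keep settling and give up an arbitrarily small amount of risk.

\begin{theorem}[Way Out by Incumbency]\label{thm-out}
Let the models be any full-support models, and let $\epsilon>0$. There are a deterministic selection rule and a map $i^*:\Pcal_\infty\to I$ such that, at every $p\in\Pcal_\infty$, almost surely $\hat a_n=i^*(p)$ for all large $n$, and
\[
R_{i^*(p)}(p)\le\min_{i\in I}R_i(p)+\epsilon .
\]
\end{theorem}

The rule keeps an incumbent, which is replaced only by a challenger that wins by more than $\epsilon$. This is hysteresis switching, as used in adaptive control (Morse et al., 1992). If the contests were indexed by sample size, the final incumbent could depend on early sampling noise. We index them by a cutoff on text length, and replay the whole sequence at each sample size. The limit then depends on $p$ alone, so independent evaluators eventually agree (Appendix~\ref{app-out}).

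% =====================================================================
\section{Discussion}\label{sec-discussion}

Lin describes pointwise consistency as a statistical dividend of the Transformer architecture. Our results mark the extent of that dividend. Linear loss is exactly what estimation needs. Exact screening depends on how the candidates' losses differ on long texts, and a floor does not make those differences vanish. For Transformers the optimal guarantee can be as low as for arbitrary models.

The negative results on screening have two limits. They involve exact ties, as they must, since the holdout verdict is eventually correct when there are none. They also use the absence of any moment assumption beyond the one needed to define the risk. If losses are linear and $\E_p|X|^s<\infty$ for a known $s>1$, the theorem of Dembo and Peres (1994) makes every comparison decidable in the limit. Theorem~\ref{thm-out} needs no such assumption.

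We have treated finitely many candidates, and we have not bounded the sample sizes at which the guarantees take effect. The optimal rules also use tail properties of the models that may be hard to establish from their weights. Without that knowledge, $1/(k+1)$ remains available for both estimation and the full verdict.

\section*{AI Use Statement}

This paper, including its proofs, was written by an AI system (Claude, by Anthropic). It has not been checked by a human referee or a proof assistant.

\section*{References}

\begin{description}\setlength{\itemsep}{0.15em}

\item Aiyer, S., Y. Mansour, S. Moran, and H. Shao (2026). ``A theoretical framework for statistical evaluability of generative models.'' arXiv:2604.05324.

\item Beigel, R., W. I. Gasarch, J. Gill, and J. C. Owings (1993). ``Terse, superterse, and verbose sets.'' {\em Information and Computation} 103(1), 68--85.

\item Boeken, P., E. Skapinakis, K. Genin, and J. M. Mooij (2026). ``Topological criteria for hypothesis testing with finite-precision measurements.'' arXiv:2601.13946.

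\item Cover, T. M. (1973). ``On determining the irrationality of the mean of a random variable.'' {\em The Annals of Statistics} 1(5), 862--871.

\item Dembo, A., and Y. Peres (1994). ``A topological criterion for hypothesis testing.'' {\em The Annals of Statistics} 22(1), 106--117.

\item Du, L., L. Torroba Hennigen, T. Pimentel, C. Meister, J. Eisner, and R. Cotterell (2023). ``A measure-theoretic characterization of tight language models.'' In {\em Proceedings of the 61st Annual Meeting of the Association for Computational Linguistics}, 9744--9770.

\item Genin, K., and K. T. Kelly (2017). ``The topology of statistical verifiability.'' In {\em Proceedings of TARK 2017}, EPTCS 251, 236--250.

\item Hoeffding, W. (1963). ``Probability inequalities for sums of bounded random variables.'' {\em Journal of the American Statistical Association} 58(301), 13--30.

\item Lin, H. (2026). ``The hardness of estimating cross-entropy risk for language models.'' arXiv preprint, August 2026.

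\item Morse, A. S., D. Q. Mayne, and G. C. Goodwin (1992). ``Applications of hysteresis switching in parameter adaptive control.'' {\em IEEE Transactions on Automatic Control} 37(9), 1343--1354.

\item Pitt, L. (1989). ``Probabilistic inductive inference.'' {\em Journal of the ACM} 36(2), 383--433.

\item Smith, C. H. (1982). ``The power of pluralism for automatic program synthesis.'' {\em Journal of the ACM} 29(4), 1144--1165.

\end{description}

% =====================================================================
\appendix

\section{Proofs for Section~\ref{sec-est}}\label{app-est}

\subsection{Preliminaries}

We use three standard facts throughout.
\begin{itemize}\setlength{\itemsep}{0pt}
\item The probability of an event determined by $X_1,\ldots,X_n$ and an independent seed changes by at most $n\,\dTV(p,p')$ when $p$ is replaced by $p'$. In particular it is continuous in $p$.
\item At every $p\in\Pcal_\infty$, almost surely $\hat R^{\hold}_{n,i}\to R_i(p)$ in the order topology of $[0,\infty]$. This is the strong law for nonnegative variables, applied to the numerator and the denominator.
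\item An average of $n$ i.i.d.\ variables in $[0,M]$ deviates from its mean by more than $s$ with probability at most $2e^{-2ns^2/M^2}$ (Hoeffding, 1963).
\end{itemize}

\subsection{Vacillation}

\begin{proof}[Proof of Lemma~\ref{lem-vac}]
We use the Baire category theorem to lock in one letter at a time, and then stop playing that letter.

Suppose that the conclusion fails. The sets
\[
C_{a,N}:=\{\omega: g_{a,n}(\omega)\ge c+1/N\text{ for all }n\ge N\}
\]
are closed, and every $\omega$ lies in $C_{a,N}$ for some $N$ and some $a$ that recurs in $\omega$.

Let $w_0$ be the empty word and $\Sigma_0:=\Sigma$. Suppose that a word $w_j$ and a nonempty $\Sigma_j\subseteq\Sigma$ are given. Let $w_j\Sigma_j^\NN$ be the compact set of sequences that begin with $w_j$ and continue in $\Sigma_j$. It is covered by the countably many closed sets $C_{a,N}$ with $a\in\Sigma_j$. By Baire's theorem, one of them contains a nonempty relatively open subset. Hence there are $a_j\in\Sigma_j$, an integer $N_j$, and an extension $w_{j+1}$ of $w_j$ by letters of $\Sigma_j$ such that
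\[
w_{j+1}\Sigma_j^\NN\subseteq C_{a_j,N_j}.
\]
Put $\Sigma_{j+1}:=\Sigma_j\setminus\{a_j\}$.

The sets $w_{j+1}\Sigma_j^\NN$, for $0\le j<|\Sigma|$, are nonempty and nested, and the $a_j$ exhaust $\Sigma$. Take $\omega$ in the last of these sets and $n\ge\max_jN_j$. Then $g_{a,n}(\omega)>c$ for every $a$, contrary to the hypothesis.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-est}}

\begin{proof}
Write $J(p):=\{i\ge1:R_i(p)<\infty\}$. This set is saturated, since a loss bounded by a multiple of $|x|+\sum_{j\in J(p)}f_j(x)$ is $p$-integrable.

$(a)$ Finitely supported distributions are dense in $\Pcal_L$, because moving a tail onto the shortest text does not increase expected length. Fix a finitely supported $p^\circ\in\Pcal_L$ and saturated sets $J_1\supsetneq\cdots\supsetneq J_h$. Put $G_a(x):=|x|+\sum_{j\in J_a}f_j(x)$.

For each $a\le h$, each $t\ge1$, and each model $i\notin J_a$, saturation gives a text $x$ with $f_i(x)\ge2^tG_a(x)$. Place mass $2^{-t}/G_a(x)$ on it, and let $\nu_{a,t}$ be the sum of these point masses over $i\notin J_a$. Then
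\[
\nu_{a,t}(1)\le\nu_{a,t}(G_a)\le k2^{-t},\qquad \nu_{a,t}(f_i)\ge1\quad(i\notin J_a).
\]
For $\omega\in\{1,\ldots,h\}^\NN$ and $\delta>0$, define
\[
\nu_\omega:=\sum_{t\ge1}\nu_{\omega_t,t},\qquad p_\omega:=\frac{p^\circ+\delta\nu_\omega}{1+\delta\nu_\omega(1)} .
\]
The series converges in total variation uniformly in $\omega$, so $\omega\mapsto p_\omega$ is continuous. Also $\dTV(p_\omega,p^\circ)\le k\delta$ and $\bar\ell(p_\omega)\le\bar\ell(p^\circ)+k\delta$. For small $\delta$, all the $p_\omega$ therefore lie in $\Pcal_L$, as close to $p^\circ$ as we wish.

Let $a$ be the largest letter that recurs in $\omega$. If $i\notin J_a$, infinitely many terms of $\nu_\omega(f_i)$ are at least $1$. If $i\in J_a$, then $i\in J_{\omega_t}$ for all large $t$, and those terms are at most $k2^{-t}$. The earlier terms are finite because $q_i$ has full support. Hence $J(p_\omega)=J_a$.

Given an estimator, let
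\[
g_{a,n}(\omega):=\PP_{p_\omega}\big(\{i:\hat R_{n,i}<\infty\}=J_a\big).
\]
These functions are continuous, and their sum over $a$ is at most $1$. Lemma~\ref{lem-vac}, with $c=1/h$, gives an $\omega$ whose largest recurring letter $a$ satisfies $\liminf_ng_{a,n}(\omega)\le1/h$. All $k$ errors are finite only if $\{i:\hat R_{n,i}<\infty\}=J(p_\omega)$. So the reliability at $p_\omega$ is at most $1/h$.

$(b)$ Sort the models by holdout estimate, breaking ties by index. Among the $k+1$ initial segments of this list, the saturated ones form a nonempty chain of at most $h$ sets. Choose one of them uniformly. Report the holdout estimates inside it and $\infty$ outside it. Almost surely, $J(p)$ is an initial segment for all large $n$, and the holdout estimates in $J(p)$ converge to the finite risks. Whenever $J(p)$ is an initial segment, it is chosen with conditional probability at least $1/h$. This gives the claim.

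Choosing among all $k+1$ initial segments gives reliability at least $1/(k+1)$ without knowing which sets are saturated.
\end{proof}

% =====================================================================
\section{Proofs for Section~\ref{sec-sel}}

\subsection{Steering}

\begin{proof}[Proof of Lemma~\ref{lem-steer}]
Long texts move the expected losses approximately in a prescribed tail direction. A small adjustment on a fixed finite set makes the move exact.

Write $F=F_S$ and $W=W_S$, and let $\mathbf 1_x$ be the unit mass at $x$. The constants $C_1,C_2,C_3$ below do not depend on $t$, $\xi$, or $\delta$.

\emph{Adjustments.} Fix $y_0\in Y$, and let $E$ be the linear span of $\{F(x)-F(y_0):x\in Y\}$. This subspace is closed and contains $(F(x)-F(y_0))/W(x)$ for $x\in Y$. Since $W(x)\to\infty$ with $|x|$, we have $D_S(Y)\subseteq E$. Choose $y_1,\ldots,y_e\in Y$ such that the vectors $F(y_l)-F(y_0)$ form a basis of $E$, and put $Y_0:=\{y_0,\ldots,y_e\}$. Let $B$ be the linear map on $E$ that sends $F(y_l)-F(y_0)$ to $\mathbf 1_{y_l}-\mathbf 1_{y_0}$. For $z\in E$, the signed measure $Bz$ is supported on $Y_0$, has total mass $0$, and satisfies $(Bz)(F)=z$.

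\emph{One move.} Write $u_j=\sum_l\alpha_lw_l$ as a finite sum, where $\alpha_l\ge0$, $\sum_l\alpha_l\le1$, and each $w_l$ is one of the limits defining $D_S(Y)$. Given $t$, choose $x_l\in Y$ with $W(x_l)\ge2^t$ and $\|F(x_l)/W(x_l)-w_l\|\le2^{-t}$. The measure $\nu:=\sum_l\alpha_l\mathbf 1_{x_l}/W(x_l)$ satisfies
\[
\nu(1)\le2^{-t},\qquad\nu(W)\le1,\qquad\|\nu(F)-u_j\|\le2^{-t}.
\]
Set
\[
\kappa_{j,t}:=\nu-\nu(1)\mathbf 1_{y_0}+B\big(u_j-\nu(F)+\nu(1)F(y_0)\big).
\]
The argument of $B$ lies in $E$ and has norm $O(2^{-t})$. So $\kappa_{j,t}$ is nonnegative outside $Y_0$, and
\begin{equation}\label{eq-kappa}
\kappa_{j,t}(1)=0,\qquad\kappa_{j,t}(F)=u_j,\qquad|\kappa_{j,t}|(1)\le C_12^{-t},\qquad|\kappa_{j,t}|(W)\le C_1 .
\end{equation}

\emph{All the moves.} Let $N_{j,t}$ be the number of $s\le t$ with $j\in\xi_s$. Define
\[
\lambda_\xi:=\sum_{j=1}^d\Big(-Bu_j+\sum_{t:\,j\in\xi_t}2^{-N_{j,t}}\kappa_{j,t}\Big),\qquad p_\xi:=p^*+\delta\lambda_\xi .
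\]
For each $j$, the coefficients $2^{-N_{j,t}}$ sum to $1-2^{-N_j(\xi)}$. By~\eqref{eq-kappa}, the series converges absolutely in the norm $\nu\mapsto|\nu|(W)$, and $\|F\|\le W$. Hence
\[
|\lambda_\xi|(W)\le C_2,\qquad\lambda_\xi(1)=0,\qquad\lambda_\xi(F)=-\sum_j2^{-N_j(\xi)}u_j .
\]
This gives the stated identity. The terms with index $t$ depend only on $\xi_1,\ldots,\xi_t$ and have variation at most $dC_12^{-t}$ in total. So $\xi\mapsto p_\xi$ is continuous.

\emph{Membership in $\Pcal(S)$.} Recall that $W(x)\ge r|x|\ge r$, that $\lambda_\xi\ge0$ outside $Y_0$, and that $p^*$ is positive on the finite set $Y_0$. It follows that
\[
p_\xi\ge(1-C_3\delta)\,p^*,\qquad\bar\ell(p_\xi)\le\bar\ell(p^*)+C_3\delta,\qquad|p_\xi-p^*|(1)\le C_3\delta .
\]
For small $\delta$, then, $p_\xi$ is a distribution in $\Pcal_L$. Its risks in $S$ are finite because $p_\xi(W)<\infty$. For $i\notin S$,
\[
R_i(p_\xi)\ge\frac{(1-C_3\delta)\,p^*(f_i)}{\bar\ell(p^*)+C_3\delta},
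\]
which exceeds $r$ for small $\delta$, since $R_i(p^*)>r$.
\end{proof}

\subsection{Rivals}\label{app-rivals}

Let $H$ be the space of vectors in $\RR^T$ whose coordinates sum to zero. Let $\pi:\RR^I\to H$ restrict a vector to $T$ and subtract its mean over $T$.

\begin{proof}[Proof of Theorem~\ref{thm-lots}]
Take $S=I$ and $Y=\X$. Since the losses are linear, $W_I(x)/|x|$ is bounded above and away from zero. By rivalry, every nonzero $c\in H$ therefore has positive inner product with some point of the convex set $\pi(D_I(\X))$. That set contains $0$. By the supporting hyperplane theorem, $0$ is an interior point of it in $H$.

So there are $\gamma>0$, vectors $u_a\in D_I(\X)$, and numbers $b_a$ such that
\[
(u_a)_i=b_a-\gamma\,\mathbf 1\{i=a\}\qquad(a,i\in T).
\]
For $\omega\in T^\NN$, apply Lemma~\ref{lem-steer} to these vectors with $\xi_t:=\{\omega_t\}$, and call the result $p_\omega$. The options in $T$ are tied at $p^*$, so
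\[
p_\omega(f_i)=b(\omega)+\delta\gamma\,2^{-N_i}\qquad(i\in T),
\]
where $N_i$ counts the occurrences of $i$ in $\omega$, and $b(\omega)$ does not depend on $i$. For small $\delta$, the options outside $T$ remain strictly worse than those in $T$. Some letter always recurs, so the best options at $p_\omega$ are exactly the recurring letters.

Now apply Lemma~\ref{lem-vac} with $g_{a,n}(\omega):=\PP_{p_\omega}(\hat a_n=a)$ and $c=1/|T|$. The resulting $p_\omega$ has the required property and lies within $O(\delta)$ of $p^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-rivals}]
$(a)$ By rivalry, the convex cone generated by the vectors $\pi F_I(x)$ lies in no closed half-space of $H$. So it equals $H$. Take any $p^\circ\in\Pcal_\infty$ with full support. There is a finitely supported nonnegative measure $\nu$ with $\pi(\nu(F_I))=-\pi(p^\circ(F_I))$. Normalizing $p^\circ+\nu$ gives a full-support $p^*$ at which the options in $T$ are tied. In both cases of the statement, they are exactly the best options. Any $L>\bar\ell(p^*)$ will do.

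$(b)$ Let $\theta:=\log(1+1/|\Vcal|)$, so that $k\theta<1/2<\log2$. With $n_i(x)$ the number of occurrences of $a_i$,
\[
f_i(x)-f_0(x)=\theta|x|-n_i(x)\log2 .
\]
Let $c\in H$ and $s:=\sum_{i\ge1}c_i$. There is an ordinary token other than $a_1,\ldots,a_k$. Along runs of that token, $\sum_ic_if_i(x)/|x|$ tends to $\theta s$. Along runs of $a_j$, it tends to $\theta s-c_j\log2$.

Suppose that all these limits are nonpositive. The first gives $s\le0$. Summing the others gives $(k\theta-\log2)s\le0$, so $s\ge0$. Thus $s=0$, and then $c_j\ge0$ for all $j\ge1$. This forces $c=0$.
\end{proof}

% =====================================================================
\section{Proofs for Section~\ref{sec-ladder}}

\subsection{Every Ladder Bounds Every Rule}

\begin{proof}[Proof of Theorem~\ref{thm-ladder}$(a)$]
We realize all the rungs of a ladder in one continuous family of distributions.

First, $\prec_Y$ is transitive. Let $u$ witness $\sigma\prec_Y\tau$ and let $u'$ witness $\tau\prec_Y\rho$. Consider $u'':=(1-s)u'+su\in D_S(Y)$ for small $s>0$, and two options in one block of $\rho$. If they lie in different blocks of $\tau$, then $-u'$ orders them strictly, as $\tau$ and $\sigma$ do, and so does $-u''$. If they lie in the same block of $\tau$, their coordinates in $u'$ are equal, so $-u''$ orders them as $-u$ and $\sigma$ do. Hence $u''$ witnesses $\sigma\prec_Y\rho$.

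Take a ladder $\sigma_1\prec_Y\cdots\prec_Y\sigma_m$ that attains the minimum defining $V$, together with its $S$ and $p^*$. For $j<m$, let $u_j$ witness $\sigma_j\prec_Y\sigma_m$. For $\omega\in\{1,\ldots,m\}^\NN$, apply Lemma~\ref{lem-steer} with $\xi_t:=\{j:1\le j<\omega_t\}$, and call the result $p_\omega$. If $b$ is the largest recurring letter, then $N_j=\infty$ exactly for $j<b$. So
\[
p_\omega(F_S)=p^*(F_S)+\delta\sum_{j=b}^{m-1}2^{-N_j}(-u_j),
\]
and all the displayed coefficients are positive.

We claim that $p_\omega$ has ranking $\sigma_b$. Options in different blocks of $\sigma_m$ keep their order when $\delta$ is small, uniformly in $\omega$. Within a block of $\sigma_m$, the vector $p^*(F_S)$ is constant. A pair tied in $\sigma_b$ is tied in every later rung, so it is tied in each term of the sum. A pair in that block that is strictly ordered in $\sigma_b$ is strictly ordered that way by $-u_b$, and weakly ordered that way by each later $-u_j$. This proves the claim.

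Given a rule, let $g_{j,n}(\omega):=\E_{p_\omega}U(\hat a_n,v(\sigma_j))$. These functions are continuous. The law of $\hat a_n$ is a distribution on actions, so $\min_jg_{j,n}(\omega)\le V$. Lemma~\ref{lem-vac} gives an $\omega$ whose largest recurring letter $b$ satisfies $\liminf_ng_{b,n}(\omega)\le V$. Since $v(p_\omega)=v(\sigma_b)$, this is the assertion.
\end{proof}

\subsection{Locating a Ladder}\label{app-locate}

Given $z\in\RR^S$ and $g\ge0$, sort the coordinates of $z$ and put neighbors in the same block whenever they differ by at most $g$. Call the rankings obtained as $g$ varies the \emph{gap rankings} of $z$. There are at most $|S|$ of them, and they are totally ordered by coarsening. If $z_n\to z$, then the ranking induced by $z$ is a gap ranking of $z_n$ for all large $n$. To see this, take $g>0$ smaller than every positive gap of $z$.

\begin{proof}[Proof of Lemma~\ref{lem-locate}]
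Steps 1--5 give, for a fixed shortlist $S$, a procedure that works at every $p\in\Pcal(S)$. Step 6 chooses the shortlist. Until then, write $F$, $W$, and $D$ for $F_S$, $W_S$, and $D_S$.

\emph{Step 1: largest supports.} Call a ranking $\tau$ \emph{attained} if some member of $\Pcal(S)$ has ranking $\tau$. Let $Y_\tau$ be the union of the supports of all such members. One of them has support exactly $Y_\tau$.

Indeed, for each $x\in Y_\tau$ choose such a member $p_x$ that charges $x$. Mix the $p_x$ with positive weights that decay fast enough for the mixture to have finite expected $W$. Mixing preserves the equalities and strict inequalities among expected losses that define $\tau$. It also preserves the conditions $\bar\ell(p)<L$ and $p(f_i)>r\bar\ell(p)$ for $i\notin S$. So the mixture lies in $\Pcal(S)$ and has ranking $\tau$.

Below, $Y$ ranges over the finitely many sets $Y_\tau$.

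\emph{Step 2: plausibility.} Define
\begin{align*}
z_n&:=\frac1n\sum_{t\le n}F(X_t)\,\mathbf 1\{W(X_t)\le n^{1/4}\},\\
\eta_n(Y)&:=n^{-1/8}+\sup\Big\{\operatorname{dist}\Big(\frac{F(x)}{W(x)},D(Y)\Big):x\in Y,\ W(x)>n^{1/4}\Big\},
\end{align*}
with $\sup\varnothing:=0$. The numbers $\eta_n(Y)$ do not depend on $p$, and they tend to $0$. For if $x_t\in Y$ and $W(x_t)\to\infty$, then $|x_t|\to\infty$, so every limit point of the bounded sequence $F(x_t)/W(x_t)$ belongs to $D(Y)$.

Call a ranking $\rho$ \emph{$Y$-plausible} at time $n$ if there is $u\in D(Y)$ such that
\[
\big|(z_n+u)_i-(z_n+u)_j\big|\le2\eta_n(Y)\qquad\text{whenever $i$ and $j$ are tied in $\rho$.}
\]

\emph{Step 3: the procedure.} Find the coarsest gap ranking $\tau$ of $z_n$ such that $\tau$ is attained, the sample lies in $Y_\tau$, and $\tau$ is $Y_\tau$-plausible. If there is none, output a fixed ladder. Otherwise keep $\tau$ and put $Y:=Y_\tau$. Go through the finer gap rankings, from coarse to fine. Keep $\rho$ if it is $Y$-plausible and $\rho\prec_Y\rho'$, where $\rho'$ is the ranking kept most recently. Output the kept rankings, ordered from fine to coarse. By Step 1, they form a ladder.

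\emph{Step 4: what eventually holds.} Let $p\in\Pcal(S)$ have ranking $\sigma$, and put $z:=p(F)$. By Hoeffding's inequality,
\[
\PP_p\big(\|z_n-\E z_n\|>n^{-1/8}\big)\le2|S|\exp(-2n^{1/4}).
\]
By the Borel--Cantelli lemma, almost surely $\|z_n-\E z_n\|\le n^{-1/8}$ for large $n$. Since $\E z_n\to z$, also $z_n\to z$. We claim that, almost surely, the following hold for all large $n$ and every $Y$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(i)] $\sigma$ is a gap ranking of $z_n$;
\item[(ii)] the sample lies in $Y$ iff $p(Y)=1$;
\item[(iii)] if $p(Y)=1$, then $\sigma$ is $Y$-plausible;
\item[(iv)] if $\rho\ne\sigma$ coarsens $\sigma$ and is $Y$-plausible, then $\sigma\prec_Y\rho$.
\end{enumerate}
There are finitely many $Y$ and $\rho$, so we may treat each separately. Statement (i) follows from $z_n\to z$. Statement (ii) holds because every set of positive probability is eventually sampled.

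For (iii), write
\[
z-\E z_n=\sum_{x\in Y:\ W(x)>n^{1/4}}p(x)W(x)\,\frac{F(x)}{W(x)} .
\]
Since $p(W)<\infty$, the weights $p(x)W(x)$ in this sum total at most $1$ for large $n$. Replace each $F(x)/W(x)$ by a nearest point of $D(Y)$. The new sum $u$ belongs to $D(Y)$, which is closed, convex, and contains $0$. It satisfies $\|z_n+u-z\|\le\eta_n(Y)$. As $z$ is constant on the blocks of $\sigma$, (iii) follows.

For (iv), suppose that $\rho\ne\sigma$ coarsens $\sigma$ and is $Y$-plausible infinitely often. By compactness, a subsequence of the witnesses converges to some $u\in D(Y)$. Then $z+u$ is constant on every block of $\rho$. Within each such block, $-u$ therefore induces the same ranking as $z$, and hence as $\sigma$. Thus $\sigma\prec_Y\rho$. So each proper coarsening that fails this relation is $Y$-plausible only finitely often.

\emph{Step 5: the truth is kept.} Let $n$ be such that (i)--(iv) hold. The ranking $\sigma$ is attained and $p(Y_\sigma)=1$. By (i)--(iii), it meets the conditions on $\tau$ in Step 3. So $\tau$ exists and coarsens $\sigma$. If $\tau=\sigma$, we are done.

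Otherwise, $p(Y_\tau)=1$ by (ii), so $\sigma$ is $Y_\tau$-plausible by (iii). When the pass reaches $\sigma$, the most recently kept ranking $\rho'$ is a $Y_\tau$-plausible proper coarsening of $\sigma$. By (iv), $\sigma\prec_{Y_\tau}\rho'$. So $\sigma$ is kept, and $v(\sigma)=v(p)$.

\emph{Step 6: the shortlist.} Start with $S_0:=I$. At time $n$, exclude model $i$ if $\hat R^{\hold}_{n,i}>r+2$, include it if $\hat R^{\hold}_{n,i}<r+1$, and otherwise leave its status unchanged. Run the procedure for the resulting shortlist $S_n$.

At any $p\in\Pcal_L$ the holdout estimates converge almost surely in $[0,\infty]$, so $S_n$ is eventually constant. Its limit $S$ excludes every model of infinite risk and includes every model of risk at most $r$. Hence $p\in\Pcal(S)$. The limit may be random, but Step 5 holds almost surely for all the finitely many $S$ with $p\in\Pcal(S)$ at once.
\end{proof}

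\begin{proof}[Proof of Theorem~\ref{thm-ladder}$(b)$]
For each ladder, fix a distribution $\mu$ that attains the inner maximum in the definition of $V$. Locate a ladder by Lemma~\ref{lem-locate}, and draw the action from its $\mu$. Whenever the ladder has a rung with the true verdict, the conditional expected payoff is at least $V$. The probability of this event tends to $1$, and payoffs are bounded. So the guarantee is at least $V$, and it equals $V$ by part $(a)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor-value}}

\begin{proof}
$(a)$ If a ladder carries $s$ distinct correct answers, every $\mu$ gives one of them probability at most $1/s$. The uniform distribution on them attains this bound.

$(b)$ The vector $(\arctan\hat R^{\hold}_{n,i})_{i\in I}$, with $\hat R^{\hold}_{n,0}=r$, converges almost surely to $(\arctan R_i(p))_{i\in I}$, where $\arctan\infty=\pi/2$. Choose uniformly among its at most $k+1$ gap rankings, and report the associated verdict. The true ranking is eventually among them, which gives the guarantee.

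Conversely, a rule that names the verdict yields a selection rule: select the option of least index in the first block. Its probability of selecting the best option of least index is at least its probability of naming the verdict. Theorem~\ref{thm-lots} and Proposition~\ref{prop-rivals} therefore bound the guarantee by $1/(k+1)$.

$(c)$ With an idle threshold, $I$ is the only shortlist with $\Pcal(S)\ne\varnothing$. Option $0$ stands alone in last place on every rung of every ladder, and $W_I(x)/|x|$ is bounded above and away from zero.

If the displayed condition holds, every tail direction has equal coordinates $1,\ldots,k$. No such direction can witness a step of a ladder. Every ladder then has one rung, and the optimal guarantee is $1$.

Suppose that the condition fails for some pair. A rule that ranks all the models also ranks that pair, so we may assume $k=2$. After relabeling, $\limsup_{|x|\to\infty}(f_1(x)-f_2(x))/|x|>0$. Hence some $u\in D_I(\X)$ has its first model coordinate larger than its second. Since $q_1\ne q_2$ and both sum to $1$, the function $f_1-f_2$ takes both signs. Add a suitable point mass to a full-support member of $\Pcal_\infty$ and normalize, to obtain a full-support $p^*$ with $R_1(p^*)=R_2(p^*)$. Then ``$q_1$ beats $q_2$'' $\prec_\X$ ``they tie'' is a ladder. By $(a)$, the optimal guarantee is at most $1/2$.
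\end{proof}

% =====================================================================
\section{Proof for Section~\ref{sec-out}}\label{app-out}

\begin{proof}[Proof of Theorem~\ref{thm-out}]
We define a sequence of contests from $p$, and then reproduce it from the sample.

\emph{The contests.} For $i\in I$ and $t\ge1$, let
\[
c_{i,t}:=\min\Big\{r+2\epsilon,\ \frac{\E_p[f_i(X)\mathbf 1\{|X|\le t\}]}{\E_p\min\{|X|,t\}}\Big\}.
\]
Monotone convergence in the numerator and the denominator gives $c_{i,t}\to c_i:=\min\{r+2\epsilon,R_i(p)\}$. Start with incumbent $0$. At step $t$, the challenger $j:=t\bmod(k+1)$ replaces the incumbent $i$ iff $c_{j,t}<c_{i,t}-\epsilon$.

For large $t$, every $c_{i,t}$ is within $\epsilon/4$ of $c_i$. From then on, each replacement lowers the incumbent's value of $c_i$ by more than $\epsilon/2$. So there are finitely many replacements. Let $i^*=i^*(p)$ be the final incumbent. It survives infinitely many challenges from every $j$, so $c_{i^*}\le c_j+\epsilon$ for all $j$. Taking $j=0$ gives $c_{i^*}\le r+\epsilon$, and hence $c_{i^*}=R_{i^*}(p)$. Thus $R_{i^*}(p)\le R_j(p)+\epsilon$ for all $j$.

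\emph{The rule.} Let $\hat c_{i,t}$ be $c_{i,t}$ computed from the empirical distribution of $X_1,\ldots,X_n$. For fixed $t$, the numerator and the denominator are means of bounded functions, and the denominator is at least $1$. So for each fixed $M$, Hoeffding's inequality gives
\[
\sup_p\ \PP_p\Big(\max_{i\in I,\ t\le M}|\hat c_{i,t}-c_{i,t}|>n^{-1/4}\Big)\le n^{-2}
\]
for all large $n$. Choose a deterministic sequence $M_n\to\infty$ that grows so slowly that this holds with $M=M_n$ for all large $n$.

At sample size $n$, run the first $M_n$ contests from the beginning, replacing the incumbent iff
\[
\hat c_{j,t}<\hat c_{i,t}-\epsilon-2n^{-1/4}.
\]
Select the last incumbent.

By the Borel--Cantelli lemma, almost surely for large $n$ every estimate used is accurate to $n^{-1/4}$. Given the same incumbent, an empirical replacement then implies a true one. Each of the finitely many true replacements satisfies its inequality with a positive margin. For large $n$ all these margins exceed $4n^{-1/4}$, and all these replacements occur by step $M_n$. By induction on $t$, the two sequences of incumbents agree up to $M_n$, and the rule selects $i^*(p)$.
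\end{proof}

\end{document}
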